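# Perspectives of monotone operators and their resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximity operator of the perspective of a convex function is given by a resolvent whose step size solves a scalar equation. We determine all the maximally monotone operators $A$ on a Hilbert space for which a formula of this type defines a firmly nonexpansive map. The step size can range over $]a,b[$ if and only if $\kappa(A)\le 1/\ln(b/a)$, where $\kappa(A)$ is an isoperimetric constant of the graph of $A$. The operators that admit every step size form a class strictly larger than that of subdifferentials, and we compute the resolvents of their perspectives. For the plane rotation by an angle $\theta$, the largest admissible ratio $b/a$ is $e^{2\pi\cot\theta}$.

## 1 Introduction

This paper extends the perspective construction, and the formula for its proximity operator, from convex functions to maximally monotone operators on a real Hilbert space $\mathcal H$. Perspective functions model an unknown scale or density in statistics, optimal transport, and mean field games [5, 6]. Monotone operators replace subdifferentials when the model is an equilibrium problem rather than a minimization problem.

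The proximity operator of the perspective $\widetilde f$ of a proper lower semicontinuous convex function $f$ was computed in [7] when $\operatorname{dom}f^*$ is open, and in [8] when $f$ is radial. Briceño-Arias and Vivar-Vargas [5, Theorem 3.1] removed these assumptions. See also [4] for nonlinear scalings and [10] for the equivalent problem of projecting onto an epigraph. With $A=\partial f$, the formula of [5] for $\operatorname{prox}_{\gamma\widetilde f}$ has the form

$$T_\mu\colon(x,\eta)\mapsto\Big(x-\gamma J_{\frac{\mu}{\gamma}A^{-1}}\Big(\frac x\gamma\Big),\ \mu\Big),\qquad \mu=\mu(x,\eta)\ge0,\tag{1.1}$$

where the resolvent is read as the projection onto $\overline{\operatorname{ran}}\,A$ when $\mu=0$. Function values enter only through the scalar equation that selects $\mu$, so (1.1) makes sense for every maximally monotone $A$. *For which $A$ is there a rule $\mu$ that makes $T_\mu$ firmly nonexpansive?* Constant rules always work, and the issue is how far $\mu$ can vary.

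To our knowledge this question has not been considered. Two earlier constructions are related to it. Andersen and Ye [1] attach to a monotone map $A$ the monotone map $(x,\eta)\mapsto(\eta A(x/\eta),-\langle x\mid A(x/\eta)\rangle)$, and O'Donoghue [13] finds its maximal extension and its resolvent when $A$ is affine. That map is homogeneous of degree one and does not reduce to $\partial\widetilde f$ when $A=\partial f$. Lions and Souganidis [11] (see also [12]) give a monotonicity condition for mean field games whose drift is not the gradient of the Hamiltonian. Their condition tests a given pair, whereas our question amounts to deciding which drifts admit a Hamiltonian at all (Remark 3.3).

Our goal is a complete answer, with no assumption on $A$ beyond maximal monotonicity. Rockafellar [14] characterized subdifferentials by the nonpositivity of the circulation $\omega$ of every cycle in the graph. We assign a length $\ell$ to these cycles and prove that the growth of $\omega$ with $\ell$ decides the question.

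- The scale $\mu$ can range over $]a,b[$ if and only if $\omega\le\ell^2/\ln(b/a)+o(\ell^2)$ on the cycles through a fixed point (Theorem 3.1).
- When $\omega\le o(\ell^2)$, both cases of [5, Theorem 3.1] extend to $A$ (Theorem 3.2).
- The scalar equation can be taken to be that of [5], with $f^*$ replaced by a function on $\operatorname{ran}A$ and with one extra term $\gamma c\ln\mu$, if and only if $\omega\le2\sqrt c\,\ell$ (Theorem 3.3).
- A strongly monotone Lipschitz operator admits every scale if and only if its resolvent differs from a proximity operator by $o(\|x\|)$ (Theorem 3.4).

We build potentials by optimizing over chains, as in [14]. The relation between bounded primitives and linear isoperimetric inequalities is classical in geometry [15], and the optimal constant $c$ above is an analogue of Mañé's critical value [9].

Section 2 contains the definitions and three lemmas. The theorems are proved in Section 3, and Section 4 is devoted to examples.

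## 2 Notation and preliminaries

### 2.1 Notation

We follow the notation of [2]. Throughout, $A\colon\mathcal H\to2^{\mathcal H}$ is maximally monotone, $G$ is its graph, $J_A=(\operatorname{Id}+A)^{-1}$, and $\gamma\in\,]0,+\infty[$. The class of proper lower semicontinuous convex functions is $\Gamma_0(\mathcal H)$. By Minty's theorem, the everywhere defined firmly nonexpansive maps are exactly the resolvents of maximally monotone operators [2, Chapter 23].

Points of $G$ are written $z=(y,u)$, $z'=(y',u')$, $z_i=(y_i,u_i)$, and we set

$$m(z,z')=\langle y-y'\mid u-u'\rangle,\quad\text{so that}\quad 0\le 4m(z,z')\le\|(y+u)-(y'+u')\|^2.\tag{2.1}$$

For every $w\in\mathcal H$ and $\eta>0$, there is a unique $z\in G$ with $\eta y+u=w$. If also $\eta'y'+u'=w'$, then

$$\eta'^2\|y'-y\|^2+2\eta'm(z,z')+\|u'-u\|^2=\|w'-w-(\eta'-\eta)y\|^2.\tag{2.2}$$

For $x\in\mathcal H$ and $\nu>0$, set $R_\nu x=J_{\frac\nu\gamma A^{-1}}(x/\gamma)$. Thus

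$$u=R_\nu x\quad\Leftrightarrow\quad u\in A\big((x-\gamma u)/\nu\big).\tag{2.3}$$

The set $\overline{\operatorname{ran}}\,A$ is convex, and $R_\nu x\to R_0x:=P_{\overline{\operatorname{ran}}A}(x/\gamma)$ as $\nu\downarrow0$ [3, Théorème 2.2]. Together with (2.2), this shows that $\nu\mapsto R_\nu x$ is continuous on $[0,+\infty[$.

### 2.2 Perspectives of operators and properties

For $f\in\Gamma_0(\mathcal H)$ and $\eta>0$, one has $\partial\widetilde f(x,\eta)=\{(u,-f^*(u))\mid u\in\partial f(x/\eta)\}$ [6, Proposition 2.3]. We keep the first component and impose nothing on the second.

**Definition 2.1.** Let $I\subset\,]0,+\infty[$ be a nonempty open interval. A *perspective of $A$ on $I$* is a monotone operator $B$ on $\mathcal H\oplus\mathbb R$ such that

$$(\forall(x,\eta)\in\mathcal H\times I)\quad\{u\mid(\exists\xi\in\mathbb R)\ (u,\xi)\in B(x,\eta)\}=A(x/\eta).$$

A *potential of $A$ on $I$* is a function $h\colon G\times I\to\mathbb R$ such that the operator $\widetilde A_h$ with graph

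$$\big\{\big((\eta y,\eta),(u,-h(z,\eta))\big)\ \big|\ z=(y,u)\in G,\ \eta\in I\big\}$$

is monotone.

Each $\widetilde A_h$ is a perspective. Conversely, a perspective $B$ yields a potential by selecting $h(z,\eta)$ with $(u,-h(z,\eta))\in B(\eta y,\eta)$.

**Definition 2.2.** A *chain* is a sequence $\mathbf z=(z_0,\dots,z_n)$ in $G$ with $n\ge1$. It is a *cycle at $z_0$* if $z_n=z_0$. Its *circulation* and *length* are

$$\omega(\mathbf z)=\sum_{i=1}^n\langle y_i\mid u_{i-1}-u_i\rangle,\qquad\ell(\mathbf z)=\sum_{i=1}^n\sqrt{m(z_{i-1},z_i)}.$$

Fix $o\in G$ and define, with values in $[0,+\infty]$,

$$\Phi(L)=\sup\{\omega(\mathbf z)\mid\mathbf z\text{ is a cycle at }o,\ \ell(\mathbf z)\le L\},\qquad\kappa(A)=\limsup_{L\to+\infty}\frac{\Phi(L)}{L^2},$$

$$c(A)=\inf\{c\ge0\mid\omega(\mathbf z)\le2\sqrt c\,\ell(\mathbf z)\text{ for every cycle }\mathbf z\}.$$

For a cycle, $\omega(\mathbf z)=\sum_i\langle y_i-y_{i-1}\mid u_{i-1}\rangle$. Rockafellar's theorem [14] therefore says that $c(A)=0$ if and only if $A=\partial f$ for some $f\in\Gamma_0(\mathcal H)$. Reversing cycles shows that $\kappa(A^{-1})=\kappa(A)$ and $c(A^{-1})=c(A)$.

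Let $\mathbf z$ be a cycle at $z_0$ and let $z\in G$. Stepping from $z$ to $z_0$, running $j$ times through $\mathbf z$, and stepping back gives a cycle at $z$ with

$$\text{circulation }\ j\,\omega(\mathbf z)-m(z,z_0)\quad\text{and length }\ j\,\ell(\mathbf z)+2\sqrt{m(z,z_0)}.\tag{2.4}$$

In particular, $\kappa(A)$ does not depend on $o$. Since $\Phi$ is nondecreasing, it is finite everywhere when $\kappa(A)<+\infty$.

The next lemma is the key step. Condition (iii) looks weaker than (ii), but maximality of $A$ makes them equivalent.

**Lemma 2.1.** *Let $h\colon G\times I\to\mathbb R$. The following are equivalent, where the inequalities are required for all $z,z'\in G$ and all $\eta<\eta'$ in $I$:*

(i) *$h$ is a potential.*

(ii) $h(z',\eta')-h(z,\eta)\le\langle y'\mid u'-u\rangle+\dfrac{\eta}{\eta'-\eta}\,m(z,z')$.

(iii) $h(z',\eta')-h(z,\eta)\le\langle y'\mid u'-u\rangle+\dfrac{m(z,z')}{\ln(\eta'/\eta)}$.

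*Proof.* (i)⇔(ii): Two points of the graph of $\widetilde A_h$ with the same $\eta$ are monotonically related because $A$ is monotone. For $\eta<\eta'$, use the identity

$$\langle\eta'y'-\eta y\mid u'-u\rangle=(\eta'-\eta)\langle y'\mid u'-u\rangle+\eta\,m(z,z').\tag{2.5}$$

(ii)⇒(iii): This follows from the first of the inequalities

$$\frac{\eta}{\eta'-\eta}\le\frac1{\ln(\eta'/\eta)}\le\frac{\eta}{\eta'-\eta}+1.\tag{2.6}$$

(iii)⇒(ii): Set $w=\eta y+u$ and $w'=\eta'y'+u'$. Let $(w_j,\eta_j)_{0\le j\le N}$ divide the segment from $(w,\eta)$ to $(w',\eta')$ into $N$ equal parts. Let $z_j\in G$ satisfy $\eta_jy_j+u_j=w_j$, so that $z_0=z$ and $z_N=z'$.

Applying (2.2) to $(z_0,z_j)$ bounds $\|y_j\|$ independently of $j$ and $N$. Applying it to $(z_{j-1},z_j)$ then gives $m(z_{j-1},z_j)\le C/N^2$, with $C$ independent of $j$ and $N$.

Put $d_j=u_j-u_{j-1}$ and note that $\eta_jy_j-\eta_{j-1}y_{j-1}=(w'-w)/N-d_j$. By (iii), (2.6), and (2.5),

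$$h(z_j,\eta_j)-h(z_{j-1},\eta_{j-1})\le\frac{\langle w'-w\mid d_j\rangle-N\|d_j\|^2}{\eta'-\eta}+\frac C{N^2}.$$

Summing and using $N\sum_j\|d_j\|^2\ge\|u'-u\|^2$, we obtain

$$h(z',\eta')-h(z,\eta)\le\frac{\langle\eta'y'-\eta y\mid u'-u\rangle}{\eta'-\eta}+\frac CN.$$

Let $N\to+\infty$ and use (2.5). ∎

**Lemma 2.2.** *Let $h$ be a potential on $I$, let $\mathbf z$ be a cycle at $z$, and let $\eta<\eta'$ be in $I$. Then*

$$\omega(\mathbf z)\le h(z,\eta)-h(z,\eta')+\frac{\ell(\mathbf z)^2}{\ln(\eta'/\eta)}.$$

*Proof.* Let $\varepsilon>0$ and write $m_i=m(z_{i-1},z_i)$. Choose $\eta=\eta_0<\dots<\eta_n=\eta'$ so that $t_i=\ln(\eta_i/\eta_{i-1})$ is proportional to $\sqrt{m_i}+\varepsilon$. Then $\sum_im_i/t_i\le\ell(\mathbf z)(\ell(\mathbf z)+n\varepsilon)/\ln(\eta'/\eta)$. Sum Lemma 2.1(iii) along $(z_i,\eta_i)_{0\le i\le n}$ and let $\varepsilon\downarrow0$. ∎

### 2.3 Preliminaries on proximity operators

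The following estimate is of Brøndsted–Rockafellar type.

**Lemma 2.3.** *Let $\psi,\rho\colon G\to\mathbb R$ satisfy*

$$(\forall z,z'\in G)\quad\psi(z')-\psi(z)\le\langle y'\mid u'-u\rangle+\rho(z)+\rho(z').$$

*Then there exists $f\in\Gamma_0(\mathcal H)$ such that $\|J_Ax-\operatorname{prox}_fx\|^2\le2\rho(J_Ax,x-J_Ax)$ for every $x\in\mathcal H$.*

*Proof.* Set $f=\sup_{z\in G}\big(\langle\cdot\mid u\rangle-\psi(z)-\rho(z)\big)$. The hypothesis gives $f(y)\le\langle y\mid u\rangle-\psi(z)+\rho(z)$ for every $z\in G$, so $f\in\Gamma_0(\mathcal H)$. Let $z=(J_Ax,x-J_Ax)$ and $p=\operatorname{prox}_fx$. Then

$$f(p)\ge f(y)+\langle p-y\mid u\rangle-2\rho(z)\quad\text{and}\quad f(y)\ge f(p)+\langle y-p\mid x-p\rangle.$$

Adding these inequalities gives $\|y-p\|^2\le2\rho(z)$. ∎

## 3 Main results

We first answer the question of the introduction. We agree that $\ln(b/a)=+\infty$ if $a=0$ or $b=+\infty$, and that $1/(+\infty)=0$.

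**Theorem 3.1.** *Let $0\le a<b\le+\infty$ and $I=\,]a,b[$. The following are equivalent:*

(i) *There exists $\mu\colon\mathcal H\times\mathbb R\to[0,+\infty[$, with $\inf\mu=a$ and $\sup\mu=b$, such that the map $T_\mu$ of (1.1) is firmly nonexpansive on $\mathcal H\oplus\mathbb R$.*

(ii) *$A$ has a perspective on $I$.*

(iii) $\kappa(A)\le1/\ln(b/a)$.

*Proof.* Given $(x,\eta)$ and $(x',\eta')$, write $\mu=\mu(x,\eta)$, $u=R_\mu x$, $p=x-\gamma u$, and likewise with primes. Firm nonexpansiveness of $T_\mu$ means that, for all such pairs,

$$\gamma\langle p'-p\mid u'-u\rangle+(\mu'-\mu)\big((\eta'-\mu')-(\eta-\mu)\big)\ge0.\tag{3.1}$$

(i)⇒(ii): Fix $x\in\mathcal H$ and $\nu\in I$. We claim that $\mu(x,\cdot)$ takes the value $\nu$. The first term of (3.1) is at most $\|x'-x\|^2/4$, whence

$$(\mu'-\mu)(\eta-\eta')\le\|x'-x\|^2/4.$$

Fixing $(x',\eta')$ with $\mu'>\nu$ shows that $\mu(x,\eta)>\nu$ for $\eta$ large. Fixing it with $\mu'<\nu$ shows that $\mu(x,\eta)<\nu$ for $-\eta$ large. Since $T_\mu$ is continuous, the claim follows.

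The operator $B=(T_\mu^{-1}-\operatorname{Id})/\gamma$ is monotone. For $p,u\in\mathcal H$, there is a $\xi$ with $(u,\xi)\in B(p,\nu)$ if and only if $u=R_\nu(p+\gamma u)$ and $\mu(p+\gamma u,\cdot)$ takes the value $\nu$. By the claim and (2.3), this is equivalent to $u\in A(p/\nu)$.

(ii)⇒(i): Let $h$ be a potential on $I$. For $x\in\mathcal H$ and $\nu\in I$, set

$$z_\nu(x)=\Big(\frac{x-\gamma R_\nu x}{\nu},R_\nu x\Big)\in G,\qquad g_x(\nu)=\nu-\gamma h(z_\nu(x),\nu).\tag{3.2}$$

Monotonicity of $\widetilde A_h$ gives

$$(\nu'-\nu)\big(h(z_{\nu'}(x),\nu')-h(z_\nu(x),\nu)\big)\le-\gamma\|R_{\nu'}x-R_\nu x\|^2\le0.\tag{3.3}$$

Hence $\nu\mapsto g_x(\nu)-\nu$ is nondecreasing. Therefore

$$\mu(x,\eta)=\sup\big(\{a\}\cup\{\nu\in I\mid g_x(\nu)\le\eta\}\big)\tag{3.4}$$

is finite, lies between $a$ and $b$, and satisfies $\mu(x,g_x(\nu))=\nu$ for $\nu\in I$. In particular, $\inf\mu=a$ and $\sup\mu=b$.

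It remains to check (3.1). If $\mu=\mu'$, it follows from the firm nonexpansiveness of resolvents and projections. Suppose that $\mu<\mu'$, and take $\mu<\nu<\nu'<\mu'$. Then $g_x(\nu)>\eta$ and $g_{x'}(\nu')\le\eta'$, so

$$\gamma h(z_\nu(x),\nu)-\gamma h(z_{\nu'}(x'),\nu')\le(\eta'-\nu')-(\eta-\nu).$$

By monotonicity of $\widetilde A_h$, inequality (3.1) thus holds with $(\nu,\nu')$ in place of $(\mu,\mu')$, also in the definitions of $u,p,u',p'$. Let $\nu\downarrow\mu$ and $\nu'\uparrow\mu'$.

(ii)⇒(iii): For $\eta<\eta'$ in $I$, Lemma 2.2 gives $\Phi(L)\le h(o,\eta)-h(o,\eta')+L^2/\ln(\eta'/\eta)$. Hence $\kappa(A)\le1/\ln(\eta'/\eta)$. Let $\eta\downarrow a$ and $\eta'\uparrow b$.

(iii)⇒(ii): For $0<t<\ln(b/a)$ we have $\kappa(A)<1/t$, and therefore

$$Q(t)=\sup_{L\ge0}\big(\Phi(L)-L^2/t\big)<+\infty.$$

Call a *path* a sequence $(z_i,\eta_i)_{0\le i\le n}$ in $G\times I$ with $n\ge1$ and $\eta_0<\dots<\eta_n$. Define its *cost* as

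$$\sum_{i=1}^n\Big(\langle y_i\mid u_i-u_{i-1}\rangle+\frac{m(z_{i-1},z_i)}{\ln(\eta_i/\eta_{i-1})}\Big).$$

By the Cauchy–Schwarz inequality, the cost is at least $-\omega(\mathbf z)+\ell(\mathbf z)^2/\ln(\eta_n/\eta_0)$. If $z_0=z_n=o$, it is therefore at least $-Q(\ln(\eta_n/\eta_0))$.

Take a strictly increasing family $(\nu_k)_{k\in\mathbb Z}$ in $I$ with limits $a$ and $b$. Choose real numbers $(\lambda_k)_{k\in\mathbb Z}$ such that

$$k<l\quad\Rightarrow\quad\lambda_l\le\lambda_k-Q\big(\ln(\nu_l/\nu_k)\big).\tag{3.5}$$

This can be done in the order $0,1,-1,2,-2,\dots$, because each new number is subject to finitely many upper bounds only, or to finitely many lower bounds only. Define

$$h(z,\eta)=\inf\{\lambda_k+\operatorname{cost}(\pi)\mid k\in\mathbb Z,\ \pi\text{ is a path from }(o,\nu_k)\text{ to }(z,\eta)\}.$$

Some $\nu_k$ is smaller than $\eta$, so $h(z,\eta)<+\infty$. Next, fix $l$ with $\nu_l>\eta$, and let $d$ be the cost of the single step from $(z,\eta)$ to $(o,\nu_l)$. Appending this step to $\pi$ and using (3.5) gives $\lambda_k+\operatorname{cost}(\pi)+d\ge\lambda_l$. Thus $h$ is real-valued. Finally, appending a step from $(z,\eta)$ to $(z',\eta')$ shows that $h$ satisfies Lemma 2.1(iii). Hence $h$ is a potential. ∎

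In particular, $A$ has a perspective on $]0,+\infty[$ if and only if $\kappa(A)=0$. We now compute the resolvent in this case.

**Theorem 3.2.** *Suppose that $\kappa(A)=0$. Then $A$ has a continuous potential on $]0,+\infty[$. Every such potential $h$ depends only on $(u,\eta)$, and $\widetilde A_h$ has a unique maximally monotone extension $B$ with domain in $\mathcal H\times[0,+\infty[$. For $(x,\eta)\in\mathcal H\times\mathbb R$, the limit*

$$h_0(x)=\lim_{\nu\downarrow0}h(R_\nu x,\nu)\in\,]-\infty,+\infty]$$

*exists, and the following hold:*

(i) *If $\eta+\gamma h_0(x)\le0$, then*

$$J_{\gamma B}(x,\eta)=\Big(x-\gamma P_{\overline{\operatorname{ran}}A}\Big(\frac x\gamma\Big),0\Big).$$

(ii) *If $\eta+\gamma h_0(x)>0$, then the equation*

$$\mu=\eta+\gamma h\Big(J_{\frac\mu\gamma A^{-1}}\Big(\frac x\gamma\Big),\mu\Big)\tag{3.6}$$

*has a unique solution $\mu>0$. It satisfies $\mu\le\eta+\gamma h_0(x)$, and*

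$$J_{\gamma B}(x,\eta)=\Big(x-\gamma J_{\frac\mu\gamma A^{-1}}\Big(\frac x\gamma\Big),\mu\Big).$$

*Proof.* Theorem 3.1 provides a potential $\hat h$ on $]0,+\infty[$, which is nonincreasing in $\eta$ by Lemma 2.1. Set $h(z,\eta)=\int_0^1\hat h(z,e^s\eta)\,ds$. This function is continuous in $\eta$. It satisfies Lemma 2.1(iii), because the right-hand side there involves the scales only through $\eta'/\eta$.

For $\eta_-<\eta<\eta_+$, the same inequality places every cluster value of $h(z',\eta')$, as $(z',\eta')\to(z,\eta)$, between $h(z,\eta_+)$ and $h(z,\eta_-)$. Hence $h$ is continuous.

Now let $h$ be any continuous potential. If $u=u'$, Lemma 2.1 gives $h(z',\eta')\le h(z,\eta)$ for all $\eta'>\eta$. By continuity and symmetry, $h(z',\eta)=h(z,\eta)$.

For the rule (3.4), the operator $(T_\mu^{-1}-\operatorname{Id})/\gamma$ is maximally monotone and has domain in $\mathcal H\times[0,+\infty[$. It extends $\widetilde A_h$ because $\mu(x,g_x(\nu))=\nu$. Let $B$ be any extension with these properties. We prove (i) and (ii) for $B$, which also proves uniqueness.

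By (3.3), the limit $h_0(x)$ exists and dominates $h(R_\nu x,\nu)$. Moreover, $g_x$ is a continuous increasing bijection from $]0,+\infty[$ onto $]-\gamma h_0(x),+\infty[$. Since $B$ extends $\widetilde A_h$,

$$(\forall\nu>0)\quad J_{\gamma B}(x,g_x(\nu))=(x-\gamma R_\nu x,\nu).\tag{3.7}$$

Equation (3.6) reads $g_x(\mu)=\eta$, so (ii) follows.

In case (i), the number $\eta_0=-\gamma h_0(x)$ is finite and $\eta\le\eta_0$. Letting $\nu\downarrow0$ in (3.7) gives $J_{\gamma B}(x,\eta_0)=(p_0,0)$, where $p_0=x-\gamma R_0x$. Write $(p,\mu)=J_{\gamma B}(x,\eta)$. Then $\mu\ge0$, and firm nonexpansiveness yields $\|p-p_0\|^2+\mu^2\le\mu(\eta-\eta_0)\le0$. ∎

**Remark 3.1.** Let $A=\partial f$ and $h(u,\eta)=f^*(u)$. This potential is continuous on $G\times\,]0,+\infty[$ by the subgradient inequality, and $B=\partial\widetilde f$. Lower semicontinuity and [5, Proposition 2.1(ii)] give $h_0(x)=f^*(P_{\overline{\operatorname{dom}}f^*}(x/\gamma))$. Theorem 3.2 then reduces to [5, Theorem 3.1].

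The potential $f^*$ does not depend on the scale. For other operators some dependence is unavoidable, and the next result determines its least possible size.

**Theorem 3.3.** *Let $c\in[0,+\infty[$. The following are equivalent:*

(i) $c(A)\le c$.

(ii) *$A$ has a continuous potential on $]0,+\infty[$ of the form $h(u,\eta)=\psi(u)-c\ln\eta$.*

(iii) *There exist a potential $h$ on some interval $I$, a point $z\in G$, and $\eta_n<\eta_n'$ in $I$ such that $t_n=\ln(\eta_n'/\eta_n)\to+\infty$ and*

$$\limsup_{n\to+\infty}\frac{h(z,\eta_n)-h(z,\eta_n')}{t_n}\le c.$$

*For the potential in* (ii), *equation (3.6) becomes*

$$\mu+\gamma c\ln\mu=\eta+\gamma\psi\Big(J_{\frac\mu\gamma A^{-1}}\Big(\frac x\gamma\Big)\Big).\tag{3.8}$$

*Proof.* (i)⇒(ii): Let $\psi(z)$ be the infimum of $2\sqrt c\,\ell(\mathbf z)-\omega(\mathbf z)$ over the chains from $o$ to $z$. Closing each chain by a step from $z$ to $o$ shows that $\psi(z)>-\infty$. Appending a step from $z$ to $z'$ shows that

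$$\psi(z')-\psi(z)\le\langle y'\mid u'-u\rangle+2\sqrt{c\,m(z,z')}.\tag{3.9}$$

Hence $\psi$ is continuous on $G$ and depends only on $u$. Since $2\sqrt{cm}\le ct+m/t$ for every $t>0$, the function $\psi(u)-c\ln\eta$ satisfies Lemma 2.1(iii).

(ii)⇒(iii): Clear.

(iii)⇒(i): Let $\mathbf z$ be a cycle and let $s>0$. Apply Lemma 2.2 to the cycle (2.4) with $j=\lceil st_n\rceil$, divide by $t_n$, and let $n\to+\infty$. This gives $s\,\omega(\mathbf z)\le c+s^2\ell(\mathbf z)^2$. Dividing by $s$ and taking the infimum over $s$ gives $\omega(\mathbf z)\le2\sqrt c\,\ell(\mathbf z)$. ∎

**Remark 3.2.** The map $\operatorname{prox}_{\gamma\widetilde f}$ takes the value $(0,0)$ [7, Theorem 3.1], and this thresholding property characterizes subdifferentials. Indeed, suppose that $T_\mu$ is firmly nonexpansive, that it takes the value $(0,0)$, and that $\mu\not\equiv0$. By the proof of Theorem 3.1, $B=(T_\mu^{-1}-\operatorname{Id})/\gamma$ is a perspective on $]0,\sup\mu[$. Take $(u_0,\xi_0)\in B(0,0)$. By monotonicity, any potential selected from $B$ satisfies $h(z,\eta)\le\langle y\mid u-u_0\rangle-\xi_0$. Letting $\eta\downarrow0$, we obtain Theorem 3.3(iii) with $c=0$, so $A$ is a subdifferential.

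Our last theorem expresses the isoperimetric conditions in terms of the distance from $J_A$ to a proximity operator.

**Theorem 3.4.** *The following hold:*

(i) *If $\kappa(A)=0$, there exists $f\in\Gamma_0(\mathcal H)$ such that $\|J_Ax-\operatorname{prox}_fx\|=o(\|x\|)$ as $\|x\|\to+\infty$.*

(ii) *If $0<c=c(A)<+\infty$, there exists $f\in\Gamma_0(\mathcal H)$ such that*

$$(\forall x\in\mathcal H)\quad\|J_Ax-\operatorname{prox}_fx\|^2\le c+2c\ln(1+\|x\|^2/c).$$

(iii) *Suppose that $A\colon\mathcal H\to\mathcal H$ is strongly monotone and Lipschitz continuous. Then the converse of* (i) *holds. Moreover, $c(A)<+\infty$ if and only if $J_A-\operatorname{prox}_f$ is bounded for some $f\in\Gamma_0(\mathcal H)$.*

*Proof.* Take $o=(J_A0,-J_A0)$, and write $x=y+u$ and $x'=y'+u'$.

(i): The curve $(y(t),u(t))=(J_A(tx),tx-J_A(tx))$, $0\le t\le1$, is Lipschitz and joins $o$ to $z$ in $G$. Let $\psi(z)$ be the Riemann–Stieltjes integral $\int_0^1\langle y(t)\mid du(t)\rangle$.

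Form a cycle by following a subdivision of this curve, stepping from $z$ to $z'$, and returning to $o$ along a subdivision of the curve of $z'$. By (2.1), its length is at most

$$\tfrac12\big(\|x\|+\|x-x'\|+\|x'\|\big)\le\|x\|+\|x'\|.$$

As the meshes tend to zero, its circulation tends to $\psi(z')-\psi(z)-\langle y'\mid u'-u\rangle$. This number is therefore at most $\Phi(\|x\|+\|x'\|)\le\Phi(2\|x\|)+\Phi(2\|x'\|)$. Lemma 2.3 gives $f$ with $\|J_Ax-\operatorname{prox}_fx\|^2\le2\Phi(2\|x\|)=o(\|x\|^2)$.

(ii): Take $\psi$ as in Theorem 3.3(ii) and write $m=m(z,z')$. Apply Lemma 2.1(ii) with $\eta=1$ and $\eta'=1+m/c$, or with $\eta'\downarrow1$ if $m=0$. This gives

$$\psi(u')-\psi(u)\le\langle y'\mid u'-u\rangle+c+c\ln(1+m/c).$$

By (2.1), $m\le\max\{\|x\|^2,\|x'\|^2\}$. Hence Lemma 2.3 applies with $\rho(z)=c/2+c\ln(1+\|x\|^2/c)$.

(iii): Here $A$ is bijective, and the quantities $\sqrt{m(z,z')}$, $\|u-u'\|$, and $\|x-x'\|$ are within a fixed factor $\delta\ge1$ of one another.

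Let $f\in\Gamma_0(\mathcal H)$ and let $\mathbf z$ be a cycle. Set $x_i=y_i+u_i$, $p_i=\operatorname{prox}_fx_i$, $v_i=x_i-p_i$, and $e_i=y_i-p_i$. Summation by parts gives

$$\omega(\mathbf z)=\sum_i\langle p_i-p_{i-1}\mid v_{i-1}\rangle-\sum_i\langle e_i\mid v_i-v_{i-1}\rangle-\sum_i\langle y_i-y_{i-1}\mid e_{i-1}\rangle.$$

The first sum is nonpositive because $v_i\in\partial f(p_i)$. Since $J_A$ and $\operatorname{Id}-\operatorname{prox}_f$ are nonexpansive, it follows that

$$\omega(\mathbf z)\le2\delta\,\ell(\mathbf z)\max_i\|e_i\|.$$

If $J_A-\operatorname{prox}_f$ is bounded, we conclude that $c(A)<+\infty$. If this Lipschitz map is $o(\|x\|)$, we conclude that $\kappa(A)=0$, because $\|x_i\|\le\delta\ell(\mathbf z)$ for cycles at $o$.

Finally, suppose that $c=c(A)<+\infty$, and let $\psi$ satisfy (3.9). Given $z,z'\in G$, let $\bar z\in G$ have second component $(u+u')/2$, and set $r=\sqrt{m(\bar z,z')}$. Then $\sqrt{m(z,\bar z)}\le\delta^2r$. Applying (3.9) to $(z,\bar z)$ and to $(\bar z,z')$ gives

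$$\psi(z')-\psi(z)-\langle y'\mid u'-u\rangle\le-r^2+2\sqrt c\,(1+\delta^2)r\le c(1+\delta^2)^2.$$

Thus Lemma 2.3 applies with a constant function $\rho$. ∎

**Remark 3.3.** Suppose that $V=A^{-1}$ is a single-valued map on $\mathbb R^d$. A function $h(u,\eta)$ is a potential exactly when $(u,\eta)\mapsto(\eta V(u),-h(u,\eta))$ is monotone. For smooth data, this is the nonstrict form of the uniqueness condition of [11] (see [12, (1.1)]) for a mean field game with density $\eta$, drift $V$, and Hamiltonian $h$. By Theorems 3.1 and 3.2, the drift $V$ admits a continuous Hamiltonian with this monotonicity property at all positive densities if and only if $\kappa(V)=0$. By Theorem 3.3, it admits one with the logarithmic coupling $c\ln\eta$ if and only if $c\ge c(V)$.

## 4 Examples

In this section we evaluate or estimate $\kappa(A)$ and $c(A)$ for several families of operators that need not be subdifferentials.

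Suppose that $A\colon\mathcal H\to\mathcal H$ is of class $C^1$ and that $h$ is a $C^1$ function of $(y,\eta)$. Then $\widetilde A_h$ is a $C^1$ map on the convex set $\mathcal H\times I$, so its monotonicity can be read on its derivative. With $\tau=\ln\eta$ and $u=Ay$, this shows that $h$ is a potential if and only if

$$\langle\dot y\mid\dot u\rangle+\dot\tau\big(\langle y\mid\dot u\rangle-\dot h\big)\ge0,\tag{4.1}$$

where the dots denote derivatives in an arbitrary direction $(\dot y,\dot\tau)$.

**Example 4.1** (linear operators). Let $A$ be bounded, linear, and monotone. Set $K=(A-A^*)/2$ and $q(y)=\langle y\mid Ay\rangle$. Let $\vartheta\in[0,+\infty]$ be the angle bound of $A$, that is, the infimum of the $k\ge0$ such that $|\langle Ky\mid y'\rangle|\le k\sqrt{q(y)q(y')}$ for all $y,y'$. Then

$$\kappa(A)=\frac{\vartheta}{2\pi}.$$

Thus $A$ has a perspective on $]0,+\infty[$ only if it is self-adjoint. The plane rotation by $\theta\in\,]0,\pi/2]$ has a perspective on $]a,b[$ if and only if $a>0$ and $b/a\le e^{2\pi\cot\theta}$. If $0<\vartheta<+\infty$, a potential on the maximal interval $]e^{-\pi/\vartheta},e^{\pi/\vartheta}[$ is

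$$h=\frac12\Big(1-\vartheta\tan\frac{\vartheta\ln\eta}2\Big)q(y).\tag{4.2}$$

*Proof.* If $\vartheta=0$, then $A=\nabla(q/2)$. Suppose that $0<\vartheta<+\infty$. The function $\sigma(\tau)=\frac\vartheta2\tan\frac{\vartheta\tau}2$ satisfies $\sigma'=\sigma^2+\vartheta^2/4$. For $h=(\frac12-\sigma)q$ and $v=\dot y+\sigma\dot\tau y$, the left-hand side of (4.1) equals

$$q(v)+\dot\tau\langle y\mid Kv\rangle+\frac{\vartheta^2}4\dot\tau^2q(y),$$

which is nonnegative. Hence (4.2) is a potential, and Theorem 3.1 gives $\kappa(A)\le\vartheta/(2\pi)$.

For the reverse inequality, let $0\le k<\vartheta\le+\infty$, and choose $e,e'$ with $\langle Ke\mid e'\rangle>k\sqrt{q(e)q(e')}$. After replacing $(e,e')$ by $(se,e'/s)$ for a suitable $s>0$, we have $\langle Ke\mid e'\rangle>k\bar q$, where $\bar q=(q(e)+q(e'))/2$.

Consider cycles at the origin inscribed in the curve $y(t)=(\cos t-1)e+(\sin t)e'$, $0\le t\le2\pi$. As the mesh tends to zero, their circulations tend to $2\pi\langle Ke\mid e'\rangle$, and their lengths tend to $\int_0^{2\pi}\sqrt{q(\dot y)}\,dt\le2\pi\sqrt{\bar q}$. Some cycle at the origin therefore satisfies $\omega>k\ell^2/(2\pi)$. Its dilations show that $\kappa(A)\ge k/(2\pi)$. ∎

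The next example covers the Kuhn–Tucker operators of strongly convex-concave saddle problems with bilinear coupling.

**Example 4.2.** Let $f\in\Gamma_0(\mathcal H)$, let $C\colon\mathcal H\to\mathcal H$ be monotone and $\beta$-Lipschitz with $\beta>0$, and suppose that $A=\partial f+C$ is $\alpha$-strongly monotone. Then $\kappa(A)\le\beta/(2\pi\alpha)$. Hence $A$ has a perspective on $]a,b[$ whenever $b/a\le e^{2\pi\alpha/\beta}$. By Example 4.1, this bound is attained when $f=\alpha\|\cdot\|^2/2$ and $C$ is $\beta$ times a quarter turn of the plane.

*Proof.* Given a cycle $\mathbf z$, parametrize the closed polygon with vertices $(y_i)$ by arc length, as $y\colon[0,P]\to\mathcal H$. Strong monotonicity gives $P\le\ell(\mathbf z)/\sqrt\alpha$. We may assume that $P>0$, and we let $\bar y$ be the mean of $y$. By cyclic monotonicity of $\partial f$ and monotonicity of $C$,

$$\omega(\mathbf z)\le\sum_i\langle y_i-y_{i-1}\mid Cy_{i-1}\rangle\le\int_0^P\langle\dot y\mid Cy-C\bar y\rangle\,dt\le\beta\sqrt P\,\|y-\bar y\|_{L^2}.$$

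Wirtinger's inequality gives $\|y-\bar y\|_{L^2}\le P^{3/2}/(2\pi)$, so $\omega(\mathbf z)\le\beta\ell(\mathbf z)^2/(2\pi\alpha)$. ∎

The following family shows that $\kappa(A)=0$ is strictly weaker than $c(A)<+\infty$. It also shows that the obstruction can lie either at infinity or near a single point.

**Example 4.3.** Let $K\ne0$ be a bounded skew linear operator, let $p>1$, and set $Ay=\|y\|^{p-2}y+Ky$. Then

$$\kappa(A)=\begin{cases}0,&\text{if }2<p\le4;\\ \|K\|/(2\pi),&\text{if }p=2;\\ +\infty,&\text{otherwise,}\end{cases}\qquad c(A)=\begin{cases}\|K\|^2/4,&\text{if }p=4;\\ +\infty,&\text{otherwise.}\end{cases}$$

For $p=4$, a perspective on $]0,+\infty[$ is

$$(x,\eta)\mapsto\Big(\frac{\|x\|^2x}{\eta^3}+\frac{Kx}\eta,\ -\frac{3\|x\|^4}{4\eta^4}+\frac{\|K\|^2}4\ln\eta\Big).$$

*Proof.* Take $o=(0,0)$. Choose orthonormal vectors $e,e'$ with $k=\langle Ke\mid e'\rangle>0$; the number $k$ can be taken arbitrarily close to $\|K\|$. Regular polygons inscribed in the circle $r((\cos t)e+(\sin t)e')$ give cycles of length at most $2\pi r^{p/2}$, whose circulations tend to $2\pi kr^2$. Hence $2\sqrt{c(A)}\ge\|K\|r^{2-p/2}$ for every $r>0$, which gives the lower bounds on $c(A)$. Moreover, (2.4) gives

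$$\Phi\big((2\pi j+2)r^{p/2}\big)\ge2\pi jkr^2-r^p\qquad(j\ge1).$$

If $p<2$, take $j=1$ and let $r\to+\infty$. If $p>4$, take $r=j^{-2/p}$ and let $j\to+\infty$. In both cases $\kappa(A)=+\infty$. The value of $\kappa(A)$ for $p=2$ follows from Example 4.1.

Let $2<p\le4$, let $\mathbf z$ be a cycle at $o$ of length $\ell$, and set $r_i=\max\{\|y_{i-1}\|,\|y_i\|\}$ and $\bar r=\max_ir_i$. Since $m(z,z')\ge\frac12(\|y\|^{p-2}+\|y'\|^{p-2})\|y-y'\|^2$, we have

$$\sum_ir_i^{p/2-1}\|y_i-y_{i-1}\|\le\sqrt2\,\ell.$$

The mean value theorem then gives $\bar r^{\,p/2}\le p\ell/\sqrt2$. Since $A-K$ is cyclically monotone,

$$\omega(\mathbf z)\le\|K\|\sum_ir_i\|y_i-y_{i-1}\|\le\sqrt2\,\|K\|\,\bar r^{\,2-p/2}\ell=O(\ell^{4/p}).$$

Thus $\kappa(A)=0$.

Finally, let $p=4$, $c=\|K\|^2/4$, and $h=\frac34\|y\|^4-c\ln\eta$. The left-hand side of (4.1) is at least $\|y\|^2\|\dot y\|^2+\dot\tau\langle y\mid K\dot y\rangle+c\dot\tau^2\ge0$. Hence $h$ is a potential, and Theorem 3.3 gives $c(A)\le c$. ∎

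For $p>4$ one has $J_Ax=o(\|x\|)$. The converse of Theorem 3.4(i) therefore fails without further assumptions, as $f=\iota_{\{0\}}$ shows.

We end with a nonvariational version of the log-sum example of [5].

**Example 4.4** (logit equilibria). Let $f(y)=\ln\sum_{i=1}^ne^{y_i}$ on $\mathbb R^n$, so that $f^*(u)=\sum_iu_i\ln u_i$ on the probability simplex $\triangle$. Let $C\colon\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and set $A=(\partial f^*+C)^{-1}$. Thus $u\in Ay$ means that $u=\nabla f(y-Cu)$, which is the logit equilibrium for the payoffs $y-Cu$.

Set $k=\max_{u\in\triangle}\|Cu\|_\infty$, and suppose that $k>0$. Then $f^*(u)-\frac{k^2}4\ln\eta$ is a continuous potential on $]0,+\infty[$. For the operator $B$ of Theorem 3.2 and every $(x,\eta)$, we have $J_{\gamma B}(x,\eta)=(x-\gamma R_\mu x,\mu)$, where $\mu>0$ is the unique solution to

$$\mu+\frac{\gamma k^2}4\ln\mu=\eta+\gamma\sum_{i=1}^n(R_\mu x)_i\ln(R_\mu x)_i.$$

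*Proof.* Monotonicity of $C$ and Pinsker's inequality give

$$m(z,z')\ge\sum_i(u_i-u_i')(\ln u_i-\ln u_i')\ge\|u-u'\|_1^2.$$

Since $y'-Cu'\in\partial f^*(u')$,

$$f^*(u')-f^*(u)\le\langle y'-Cu'\mid u'-u\rangle\le\langle y'\mid u'-u\rangle+k\sqrt{m(z,z')}.$$

This is (3.9) with $\psi=f^*$ and $c=k^2/4$, so the stated function is a continuous potential. As $f^*$ is bounded on $\triangle$, we have $h_0\equiv+\infty$, and Theorem 3.2(ii) always applies. ∎

## 5 Conclusions

We have identified the exact scope of the formula of [5] among maximally monotone operators. A single isoperimetric constant determines the largest range of scales on which the formula can define a firmly nonexpansive map. When this constant vanishes, the operator has a perspective on all scales, and the resolvent of that perspective is still obtained from one monotone scalar equation. Subdifferentials are the only operators for which the potential can be taken independent of the scale. We do not know whether the logarithm in Theorem 3.4(ii) can be removed for every operator with $c(A)<+\infty$.
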